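# Off-Policy Evaluation for Confounded Partially Observable Markov Decision Processes under Drifting Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy methods for off-policy evaluation (OPE) in confounded partially observable Markov decision processes (POMDPs) assume that a growing number of trajectories were measured in the same way. We ask what can be learned when the POMDP is fixed but the unknown proxy mechanisms change after every $n$ trajectories. For continuous hidden states, $\alpha$-smooth bridge functions and ill-posedness of order $e^{k^\beta}$ in dimension $k$, with $\beta\ge1$, the minimax error from $B$ such batches is of order
$$\Big[1+(\log n)^{1/\beta}+\min\big\{n,(\log B)^{1/(\beta+1)}\big\}\Big]^{-\alpha}.$$
For $k$ hidden states and horizon $T$ there is an exact threshold: batches of size $2kT+1$ permit root-$B$ estimation, whereas infinitely many batches of size $2kT$ can be uninformative. For time-homogeneous systems whose proxies change at every step, a fixed number of trajectories gives error $O(\sqrt T)$. With memoryless confounding, that number is exactly $2k+1$.

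## 1 Introduction

Logged decisions often depend on information that was never recorded. Miao, Qi and Zhang (2022) remove the resulting bias with two time-dependent proxies of the hidden state. They solve a backward sequence of non-parametric instrumental variable (NPIV) problems for *V-bridge functions*, and bound the error by measures of ill-posedness. Their proxies may work differently at each step, because each step is estimated from its own cross-section of $n\to\infty$ trajectories.

When measurement really does change, large cross-sections are hard to obtain. Assays are recalibrated, questionnaires are revised, and each clinic has its own raters. The data then consist of many small batches. They share a policy value, but each has its own bridge functions and is too small to estimate them. This raises a question: *how many trajectories must share a proxy mechanism, and how much can be gained by pooling over mechanisms?*

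We give three answers. First, with $k$ hidden states, the smallest batch size that guarantees identification is $2kT+1$. One trajectory fewer can leave almost the entire range of the value undetermined (Theorem 4.1).

Second, we find the minimax rate, jointly in $n$ and $B$, for severely ill-posed non-parametric models (Theorem 6.1). Within a batch, the cost of resolving $k$ directions is governed by the smallest singular value of a $k\times k$ moment matrix. Across batches it is governed by the *determinant*. Drift therefore raises the ill-posedness exponent by exactly one. It also creates an error floor $n^{-\alpha}$, whose exponent does not depend on the ill-posedness.

Third, in a time-homogeneous system a long horizon can replace a large cross-section, even if no proxy mechanism is used at two different times (Theorem 6.2).

## 2 Related Work

Proximal identification (W. Miao, Geng and Tchetgen Tchetgen, 2018) was developed for OPE by Tennenholtz et al. (2020), Shi et al. (2022), Miao, Qi and Zhang (2022), and Bennett and Kallus (2024). Kuang et al. (2025) improve the horizon dependence in tabular models, and Meza and Singh (2025) give rates for nested NPIV. These results require a growing sample from each proxy mechanism. Liao et al. (2026) combine heterogeneous sources, again by estimating bridge functions consistently. For a single population, the logarithmic NPIV rate under severe ill-posedness is classical (Chen and Reiss, 2011).

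Our bridge functions are incidental parameters in the sense of Neyman and Scott (1948), and eliminating them is a form of functional differencing (Bonhomme, 2012). Bibaut et al. (2024) study NPIV with many cells, but their structural function is common to all cells. Vandermeulen and Scott (2019) obtain sharp group sizes for identifying a finite mixture. Here the number of different mechanisms is unrestricted.

The closest antecedent of our estimator is Kong (2020). For peer prediction, she estimates the squared determinant of a $k\times k$ joint distribution without bias from $2k$ observations. We combine this device with Cramer's rule and the V-bridge recursion. Our lower bounds use moment-matching priors, as in Lepski et al. (1999). The new difficulty is that all laws in the support of a prior must arise from exactly the same POMDP.

## 3 Preliminaries and Notations

A POMDP has an observed state $S_t$ in a finite set $\mathcal S$, a hidden state $U_t\in\mathcal U$, an action $A_t$ in a finite set $\mathcal A$ with $|\mathcal A|\ge2$, and a reward $R_t\in[-1,1]$, for $t\le T$. It specifies the law of $U_1$, transition kernels $\mathbb P_t$ and mean rewards $r_t(s,u,a)$. The state $S_1=s_1$ is fixed, and conditions at $t=1$ refer only to $s_1$. A target policy $\pi_t(a\mid s)$ has value $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$ and action-value functions $Q_t(s,u,a)$.

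We observe $(S_t,W_t,Z_t,A_t,R_t)_{t\le T}$, where $W_t$ is the reward-inducing proxy and $Z_t$ is the action-inducing proxy. There are $B$ independent batches, each with $n$ i.i.d. trajectories.

**Assumption 1.** All batches share the POMDP. In each batch, step $t$ proceeds as follows.

1. $(Z_t,A_t)$ is drawn from a kernel that may depend on $(S_t,U_t)$ and the past.
2. Given all of these variables, the law of $(W_t,R_t,S_{t+1},U_{t+1})$ depends only on $(S_t,U_t,A_t)$ and agrees with $\mathbb P_t$ and $r_t$. Its $W_t$-marginal does not depend on $A_t$.

These kernels form the *mechanism* of the batch. Mechanisms are unknown and may differ arbitrarily between batches. Assumption 1 implies the conditional independences of Miao, Qi and Zhang (2022) within each batch.

Fix feature maps $\phi,\psi$ with values in the Euclidean unit ball of $\mathbb R^k$. For proxies in $[k]=\{1,\dots,k\}$ we use indicator vectors. Suppressing the batch index, put
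$$M_t(s,a)=\mathbb E\big[\psi(Z_t)\phi(W_t)^\top1\{S_t=s,A_t=a\}\big].$$

*Notations.* We write $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\operatorname{adj}$ for the adjugate. Inequalities between vectors are entrywise.

## 4 Identification Results

**Theorem 4.1 (Exact batch size).** Let $\mathcal U=[k]$ with $k\ge2$. Consider models satisfying Assumption 1 and $|\det M_t(s,a)|\ge\kappa>0$ for all batches and all $(t,s,a)$.

1. If $n\ge2kT+1$, there is an estimator with
$$\mathbb E|\widehat{\mathcal V}-\mathcal V(\pi)|\le4T^2(k|\mathcal S|)^T\kappa^{-2T}B^{-1/2}.$$
2. Let $n\le2kT$ and $\gamma\in(0,1)$. There are $\kappa>0$, a target policy, and two POMDPs with values $\gamma$ and $-\gamma$ such that, for every $B$, every estimator has worst-case expected error at least $\gamma$ over these POMDPs and their mechanisms. The POMDPs have two actions, at most two observed states, proxies in $[k]$, and only a terminal reward.

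The constant $\kappa$ in part 2 does not depend on $B$, and every mechanism involved would identify the value from a large batch. The values there lie in $[-1,1]$, so as $\gamma\to1$ no estimator improves on reporting zero.

## 5 Estimation

We run the V-bridge recursion on groups of $k$ trajectories and postpone all divisions until the batches have been pooled.

Assign a group $G$ of $k$ trajectories to a triple $(t,s,a)$. Let $\mathbf X$ have rows $\psi(Z_t^i)^\top1\{S_t^i=s,A_t^i=a\}$ and let $\mathbf F$ have rows $\phi(W_t^i)^\top$, for $i\in G$. For a response $Y$ with values $\mathbf Y\in\mathbb R^k$ on the group, define
$$\widehat D_G=\det\mathbf X\det\mathbf F,\qquad[\widehat{\mathcal P}_GY](w)=\det\mathbf X\;\phi(w)^\top\operatorname{adj}(\mathbf F)\mathbf Y.$$

It is convenient to estimate the more general quantity $\theta=\mathbb E^\pi\sum_{t\le h}c_tR_t$, with $c_t\in\{0,1\}$. We also allow $\sum_a\pi_t(a\mid s)\le1$, with the episode stopping when no action is chosen. A triple $(t,s,a)$ with $t\le h$ is *active* if $\pi_t(a\mid s)>0$. Sums and products below run over active triples.

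**Algorithm 1 (one batch).**

1. Set aside trajectory $0$. Give each active triple two groups $G(t,s,a)$ and $G'(t,s,a)$, all disjoint.
2. Put $\hat v_{h+1}=0$ and $\widehat D_{h+1}=1$. For $t=h,\dots,1$, take $Y=c_t\widehat D_{t+1}R_t+\hat v_{t+1}(W_{t+1},S_{t+1})$ and set
$$\hat v_t(w,s)=\sum_a\pi_t(a\mid s)\,[\widehat{\mathcal P}_{G(t,s,a)}Y](w)\prod_{(s',a')\ne(s,a)}\widehat D_{G(t,s',a')},\qquad\widehat D_t=\widehat D_{t+1}\prod_{s,a}\widehat D_{G(t,s,a)}.$$
3. With $\widehat D'=\prod_{t,s,a}\widehat D_{G'(t,s,a)}$, output $N=\widehat D'\,\hat v_1(W_1^0,S_1^0)$ and $D=\widehat D'\widehat D_1$.

The factor $\widehat D'$ prevents cancellation between batches whose determinants have opposite signs. From the batch outputs $(N_b,D_b)$ we compute
$$\hat\theta\in\arg\min_{|x|\le h}\Big|\sum_{b=1}^B(N_b-xD_b)\Big|.\tag{1}$$

When the moment matrices are invertible, define
$$[\mathcal Q_tY](w,s,a)=\phi(w)^\top M_t(s,a)^{-1}\mathbb E[\psi(Z_t)1\{S_t=s,A_t=a\}Y].$$
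The *sieve value* of a batch is $\tilde\theta=\mathbb E\tilde v_1(W_1,S_1)$, where $\tilde v_{h+1}=0$, $\tilde q_t=\mathcal Q_t(c_tR_t+\tilde v_{t+1})$ and $\tilde v_t=\sum_a\pi_t\tilde q_t$.

**Proposition 5.1.** We have $|D|\le1$ and $|N|\le hk^h$. Moreover:

1. $\mathbb ED=\prod_{t,s,a}\{k!\det M_t(s,a)\}^2$. If this is nonzero, then $\mathbb EN=\tilde\theta\,\mathbb ED$.
2. If $\mathcal U=[k]$, then $\mathbb EN=\theta\,\mathbb ED$. This identity also holds for independent trajectories with different initial laws, with $\theta$ computed from the initial law of trajectory $0$.

**Proposition 5.2.** Let $(\mathcal F_b)$ be a filtration such that $(N_b,D_b)$ is $\mathcal F_{b+1}$-measurable. Suppose that $\mathbb E[D_b\mid\mathcal F_b]=w_b\ge w>0$ and $\mathbb E[N_b\mid\mathcal F_b]=w_b\theta_b$. Put $\bar\theta=\sum_bw_b\theta_b/\sum_bw_b$. For any possibly random $\theta\in[-h,h]$,
$$\mathbb E|\hat\theta-\theta|\le2\,\mathbb E|\bar\theta-\theta|+\frac{4hk^h}{w\sqrt B}.$$

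## 6 Theoretical Results

**1. Continuous hidden states.** Let $\mathcal U$ be arbitrary and let the proxies lie in $[0,1]$. Put $\varphi_1=1$ and $\varphi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. In dimension $k$ take $\phi=\psi=(\varphi_1,\dots,\varphi_k)^\top/\sqrt{2k}$, and let $\Pi_k$ be the projection onto these functions. Write $\|g\|$ for the $L^2[0,1]$ norm, maximized over the discrete arguments of $g$.

**Assumption 2.** For every batch, every $(t,s,a)$ and every $k\ge1$:

1. *Ill-posedness.* The smallest singular value of $2kM_t(s,a)$ is at least $L^{-1}e^{-k^\beta}$.
2. *Smooth bridges.* There is a function $q_t$, not depending on $k$, with $\mathbb E[q_t(W_t,s,a)\mid S_t=s,U_t=u]=Q_t(s,u,a)$ and $\|q_t-\Pi_kq_t\|\le Lk^{-\alpha}$.
3. *Stability.* $W_t$ has density at most $L$, and $\|\mathcal Q_t\,g(W_{t'},S_{t'})\|\le L\|g\|$ for all $g$ and all $t'\in\{t,t+1\}\cap[T]$.

Condition 1 is the severely ill-posed case. For $t'=t$, condition 3 is a sieve stability condition of the kind used by Chen and Christensen (2018). For $t'=t+1$, it bounds the sieve version of the V-bridge transition operator.

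**Theorem 6.1 (Minimax rate).** Fix $T,\mathcal S,\mathcal A,\pi$, and constants $\alpha>0$, $\beta\ge1$ and $L\ge1024|\mathcal S||\mathcal A|$. Over models satisfying Assumptions 1 and 2, uniformly in $n,B\ge1$,
$$\inf_{\widehat{\mathcal V}}\sup\mathbb E|\widehat{\mathcal V}-\mathcal V(\pi)|\asymp k_*^{-\alpha},\qquad k_*=1+(\log n)^{1/\beta}+\min\big\{n,(\log B)^{1/(\beta+1)}\big\}.$$

Without drift, the data form one batch and the rate is $(\log nB)^{-\alpha/\beta}$. With drift there are three regimes.

| Number of batches | Minimax error |
|---|---|
| $\log B\lesssim(\log n)^{1+1/\beta}$ | $(\log n)^{-\alpha/\beta}$ |
| $(\log n)^{1+1/\beta}\lesssim\log B\lesssim n^{\beta+1}$ | $(\log B)^{-\alpha/(\beta+1)}$ |
| $\log B\gtrsim n^{\beta+1}$ | $n^{-\alpha}$ |

The lower bound holds even if $\Pr(A_t=a\mid S_t,U_t)$ is the same in all batches.

**2. Proxies that change at every step.** Now take a single batch with $\mathcal U=[k]$, $k\ge2$. Suppose that $\mathbb P$, $r$ and $\pi$ do not depend on $t$, while the mechanism may depend on $t$ arbitrarily. Let $K_t(s)$ and $J_t(s,a)$ be the matrices whose rows, indexed by $u$, are
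$$\mathbb E[\phi(W_t)^\top\mid S_t=s,U_t=u]\quad\text{and}\quad\mathbb E[\psi(Z_t)^\top1\{A_t=a\}\mid S_t=s,U_t=u].$$

**Assumption 3.** The kernel of $(Z_t,A_t)$ depends on the past only through $(S_t,U_t)$. All transition probabilities are at least $\eta>0$, and $|\det K_t(s)\det J_t(s,a)|\ge\kappa>0$.

Confounding is *memoryless* if $\mathbb P(s',u'\mid s,u,a)=\mathbb P(s'\mid s,u,a)\mu(u'\mid s')$ and $U_1\sim\mu(\cdot\mid s_1)$ for some kernel $\mu$.

**Theorem 6.2 (A fixed number of trajectories).** Under Assumptions 1 and 3, the following hold with $C$ depending only on $k,|\mathcal S|,|\mathcal A|,\eta,\kappa$.

1. If $n\ge4|\mathcal A|k^2|\mathcal S|^2$, some estimator satisfies $\mathbb E|\widehat{\mathcal V}-\mathcal V(\pi)|\le C\sqrt T$.
2. With memoryless confounding, $n\ge2k+1$ suffices for the same bound.
3. If $n\le2k$, then for each $\gamma\in(0,1)$ there are $\eta,\kappa>0$ and a target for which the minimax error is at least $\gamma T$ for all $T$. This holds with memoryless confounding, one observed state and two actions.

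## 7 Discussion

A policy value can be estimated consistently even when none of its bridge functions can. Several limitations remain.

- The observed state is finite, and our constants can grow exponentially or faster in $k$ and in the length of an episode.
- We have not determined the rate under mild ill-posedness, or the exact number of trajectories in Theorem 6.2(1).
- All lower bounds use dependence between $W_t$ and $R_t$, which the graph of Miao, Qi and Zhang (2022) allows. For $T\ge2$, Theorem 4.1(2) also uses history-dependent behavior and dependence between $W_t$ and $U_{t+1}$. The threshold may be smaller if these are excluded.

## References

- Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning: efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research* 72.
- Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
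- Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.
- Chen, X. and Christensen, T. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9.
- Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.
- Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.
- Kuang, Q., Wang, J., Zhou, F. and Qi, Z. (2025). Breaking the order barrier: off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Liao, J., Ren, H. and Yang, Z. (2026). Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.
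- Meza, I. and Singh, R. (2025). Nested nonparametric instrumental variable regression. arXiv:2112.14249.
- Miao, R., Qi, Z. and Zhang, X. (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the AMS* 10.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G., Mannor, S. and Shalit, U. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
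- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.

## Appendix A: Technical Proofs

### A.1 Proofs of Propositions 5.1 and 5.2

**Bounds.** The $i$th entry of $\phi(w)^\top\operatorname{adj}(\mathbf F)$ is the determinant of $\mathbf F$ with row $i$ replaced by $\phi(w)^\top$. Hadamard's inequality gives $|\widehat D_G|\le1$ and $\|\hat v_t\|_\infty\le k(1+\|\hat v_{t+1}\|_\infty)$. The bounds on $D$ and $N$ follow.

**Part 1.** For i.i.d. rows, expanding both determinants gives Andréief's identity $\mathbb E\widehat D_G=k!\det M_t(s,a)$. The $j$th entry of $\operatorname{adj}(\mathbf F)\mathbf Y$ is the determinant of $\mathbf F$ with column $j$ replaced by $\mathbf Y$. The same identity and Cramer's rule therefore give, for a fixed response,
$$\mathbb E[\widehat{\mathcal P}_GY](w)=\mathbb E\widehat D_G\cdot[\mathcal Q_tY](w,s,a).$$
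Different groups are independent, and $\widehat{\mathcal P}_G$ is linear in $Y$. Backward induction yields $\mathbb E\hat v_t=(\mathbb E\widehat D_t)\tilde v_t$, which proves part 1.

**Part 2.** Let $Y$ be a fixed function of $(R_t,S_{t+1},W_{t+1})$. Let $y$ have entries $\mathbb E[Y\mid S_t=s,U_t=u,A_t=a]$, and let $K$ have rows $\mathbb E[\phi(W_t)^\top\mid S_t=s,U_t=u]$.

Condition on $(S_t^i,U_t^i,Z_t^i,A_t^i)_{i\in G}$. Unless every member has the pair $(s,a)$, we have $\det\mathbf X=0$. Otherwise the rows of $(\mathbf F,\mathbf Y)$ are independent, with mean $(\mathbf UK,\mathbf Uy)$, where $\mathbf U$ has rows $e_{U_t^i}^\top$. Determinants are multilinear in rows. Hence $\det\mathbf F$ has conditional mean $\det\mathbf U\det K$, and $\operatorname{adj}(\mathbf F)\mathbf Y$ has conditional mean $\det\mathbf U\operatorname{adj}(K)y$. It follows that
$$K\,\mathbb E[\det\mathbf X\operatorname{adj}(\mathbf F)\mathbf Y]=(\mathbb E\widehat D_G)\,y.\tag{2}$$

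Put $\bar v_t=\mathbb E\hat v_t$. Backward induction with (2) gives
$$\mathbb E[\bar v_t(W_t,s)\mid S_t=s,U_t=u]=(\mathbb E\widehat D_t)\,\mathbb E^\pi\Big[\sum_{j=t}^hc_jR_j\Bigm|S_t=s,U_t=u\Big].$$
Averaging over trajectory $0$ proves part 2. This argument did not use identical distributions.

**Proposition 5.2.** Put $\bar w=B^{-1}\sum_bw_b$ and
$$\Delta=\sup_{|x|\le h}\Big|B^{-1}\sum_b(N_b-xD_b)-\bar w(\bar\theta-x)\Big|.$$
Orthogonality of martingale differences gives $\mathbb E\Delta\le2hk^h/\sqrt B$. By (1), $\bar w|\bar\theta-\hat\theta|\le\bar w|\bar\theta-\theta|+2\Delta$. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 4.1

**Part 1.** For a path $\omega=(s_1,a_1,\dots,s_h,a_h)$, let $\theta_\omega$ be the expected value of $R_h1\{S_j=s_j\text{ for }j\le h\}$ when the actions $a_1,\dots,a_h$ are imposed. Then
$$\mathcal V(\pi)=\sum_\omega\pi(\omega)\theta_\omega,\qquad\pi(\omega)=\prod_{j\le h}\pi_j(a_j\mid s_j),\qquad\sum_\omega\pi(\omega)\le T|\mathcal S|^T.$$
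Each $\theta_\omega$ has one active triple per step, so Algorithm 1 needs $2kh+1$ trajectories. Propositions 5.1 and 5.2 apply with $\theta_b=\theta_\omega$ and $w=\kappa^{2T}$. Use the same data for every path and sum the errors.

**Part 2. Step 1: the two POMDPs.** Choose $\rho,\tau\in(0,1)$ with $\gamma<(1-\rho)\tau^T$. Define a column vector and a family of row vectors by
$$g=(1,-1,\dots,-1)^\top,\qquad\lambda(x)=\Big(\frac{1+x}2,\frac{1-x}{2(k-1)},\dots,\frac{1-x}{2(k-1)}\Big).$$
The matrix $P=\tau I+(1-\tau)\mathbf 1\lambda(0)$ is positive, stochastic and invertible. We have $\lambda(x)g=x$, $Pg=\tau g$ and $\lambda(x)P=\lambda(\tau x)$.

The system starts in observed state "on", with $U_1\sim\nu_\pm=\lambda(\pm\gamma/\tau^T)$. Action 1 keeps it on and moves $U_t$ by $P$. Action 0 sends it to an absorbing state "off", in which hidden states are i.i.d. uniform. Action 1 in state on at time $T$ earns a reward in $\{-1,1\}$ with mean vector $r=\tau g$. All other rewards are zero. The target always takes action 1, so its value is $\nu_\pm P^{T-1}r=\pm\gamma$.

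Since $\rho\lambda(0)<\nu_\pm$, we can fix $\delta>0$ such that
$$0<\rho\lambda(x)<\nu_\pm\quad\text{and}\quad\rho\lambda(x)<\lambda(x')\qquad\text{whenever }|x|,|x'|\le\delta/\tau^T.\tag{3}$$

**Step 2: latent matrices.** Lemma B.2 provides finitely supported priors $\mu_\pm$ on the sets $\mathcal X_{\pm\gamma}$ defined there, with equal moments up to degree $2kT$. Fix a sign and a support point $\xi=(m,(M_t),(\widetilde M_t),y)$, with its vectors $v_t$. We shall turn $\xi$ into a mechanism for the POMDP of that sign.

Complete $e_1,v_1$ to a basis with vectors $v^{(3)},\dots,v^{(k)}$ annihilated by $m$. Complete $\mathbf 1,g$ to a basis with vectors $g^{(3)},\dots,g^{(k)}$ annihilated by every $\lambda(x)$. For $\Lambda>0$ define an invertible matrix $K_1$ by
$$K_1e_1=\mathbf 1,\qquad K_1v_1=\tau^Tg,\qquad K_1v^{(i)}=\Lambda g^{(i)}.$$
Checking on the basis gives $\nu_\pm K_1=m$. Also, if a row vector $x$ satisfies $xe_1=1$, then $xK_1^{-1}\to\lambda(xv_1/\tau^T)$ as $\Lambda\to\infty$.

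Put $C_t=M_t^{-1}\widetilde M_t$, $K_{t+1}=P^{-1}K_tC_t$ and $J_t=M_tK_t^{-1}$. Since $C_te_1=e_1$ and $C_tv_{t+1}=v_t$,
$$K_te_1=\mathbf 1,\qquad J_tK_t=M_t,\qquad J_tPK_{t+1}=\widetilde M_t,\qquad J_Tr=y.\tag{4}$$
The first row of $J_t$ is $\ell_t=x_tK_1^{-1}P^{t-1}$, where $x_t=e_1^\top M_t(C_1\cdots C_{t-1})^{-1}$. Here $x_te_1=1$ and $|x_tv_1|=|e_1^\top M_tv_t|<\delta$. By (3), for large $\Lambda$ each $\ell_t$ is a positive probability vector, and
$$\rho\ell_t<\nu_t,\qquad\text{where }\nu_1=\nu_\pm\text{ and }\nu_{t+1}=\ell_tP.\tag{5}$$

**Step 3: the mechanism.** Densities of proxies and rewards are taken relative to uniform laws. Let $1,f_2,\dots,f_k$ be orthonormal on $[k]$, and put $f=(1,\epsilon f_2,\dots,\epsilon f_k)^\top$ for a small $\epsilon>0$.

In state on, $W_t$ has density $p_t(w\mid u)=[K_tf(w)]_u$. After action 1, use the joint densities
$$P(u,u')+\{p_t(w\mid u)-1\}[e_1^\top K_{t+1}^{-1}]_{u'}\quad\text{for }(W_t,U_{t+1}),\ t<T,$$
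$$p_T(w\mid u)+R\,r(u)\quad\text{for }(W_T,R_T).$$
They have the required marginals and are positive for small $\epsilon$. After action 0, the next state is independent of $W_t$. In state off, take $Z_t=W_t=U_t$ and uniform actions.

Let $\sigma$ be the first time of action 0, with $\sigma=\infty$ if there is none. Put $H_t=(Z_j,W_j)_{j<t}$, and let $d_t(h,u)$ be the density of $(H_t,U_t)$ given $\sigma\ge t$. Recursively, give $(Z_t=z,A_t=1)$ the conditional density
$$\rho\,[f(z)^\top J_t]_u/d_t(h,u).$$
Then $\Pr(\sigma>t)=\rho^t$. Given $\sigma>t$, the history $H_t$ is uniform and independent of $(Z_t,U_t)$, whose density is $f(z)^\top J_t$. Thus $d_t(h,u)\to\nu_t(u)$ as $\epsilon\to0$. By (5), the probability of action 1 lies in $(0,1)$ for small $\epsilon$.

It remains to specify $Z_t$ on $\{\sigma=t\}$. Let $E$ be the invertible matrix with entries $E_{wu}=\Pr(W_t=w\mid\text{on},u)$, and let $a_h(u)=\Pr(\sigma=t,H_t=h,U_t=u)>0$. For $\Gamma=\epsilon'I+(1-\epsilon')\mathbf 1\mathbf 1^\top/k$, set
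$$\Pr(\sigma=t,H_t=h,U_t=u,Z_t=z)=[E^{-1}\operatorname{diag}(Ea_h)\Gamma]_{uz}.$$
The row sums are $a_h$, and the entries are positive for small $\epsilon'>0$. Given $\sigma=t$ and $(H_t,W_t)$, the proxy $Z_t$ then has law $\Gamma(W_t,\cdot)$. The priors have finite support, so one choice of $\epsilon,\epsilon'$ serves all points of both.

**Step 4: the observed law.** The density of $W_1$ is $mf(w)$. By (4), given $\sigma>t$, the densities of $(H_t,Z_t,W_t,W_{t+1})$ for $t<T$ and of $(H_T,Z_T,W_T,R_T)$ for $t=T$ are
$$f(z)^\top\{\widetilde M_tf(w')+M_t(f(w)-e_1)\}\quad\text{and}\quad f(z)^\top\{M_Tf(w)+Ry\}.$$
The law of $(H_t,W_t)$ on $\{\sigma=t\}$ is the difference of its laws on $\{\sigma>t-1\}$ and $\{\sigma>t\}$. The remaining observations follow fixed kernels. Therefore the law of an observed trajectory is an affine function of $\xi$, and the function is the same for both signs.

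All moment matrices with indicator features are invertible, so a common $\kappa>0$ exists. Draw each batch's mechanism independently from $\mu_\pm$. The law of a batch is a polynomial of degree at most $n\le2kT$ in $\xi$. Hence the data have the same law under both signs, for every $B$. The two expected errors of any estimator sum to at least $2\gamma$. ∎

### A.3 Proof of Theorem 6.1

#### A.3.1 Upper bound

Take $h=T$ and $c_t=1$, and put $v_t=\sum_a\pi_tq_t$. Assumption 1 and the latent Bellman equation give $\mathcal Q_t(R_t+v_{t+1})=\mathcal Q_tq_t$. Also $\mathcal Q_t\Pi_kq_t=\Pi_kq_t$. Hence
$$\tilde q_t-q_t=(\mathcal Q_t-I)(q_t-\Pi_kq_t)+\mathcal Q_t(\tilde v_{t+1}-v_{t+1}).$$
Assumption 2 yields $\|\tilde q_t-q_t\|\le(L+1)Lk^{-\alpha}+L\|\tilde q_{t+1}-q_{t+1}\|$. Thus every batch satisfies $|\tilde\theta-\mathcal V(\pi)|\le Ck^{-\alpha}$.

*Pooling.* Suppose that $n\ge2k|\mathcal S||\mathcal A|T+1$. We have $|\det M_t(s,a)|\ge(2kL)^{-k}e^{-k^{\beta+1}}$. By Propositions 5.1 and 5.2, estimator (1) has error at most
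$$Ck^{-\alpha}+e^{Ck^{\beta+1}}B^{-1/2}.$$
For $k=\lfloor c\min\{n,(\log B)^{1/(\beta+1)}\}\rfloor$ with $c$ small, this is $O(k^{-\alpha})$.

*One batch.* The sieve value is a sum of a bounded number of products of moment arrays and at most $T$ inverses. The arrays have norm at most one, and their sample versions have root mean squared error at most $n^{-1/2}$. The inverses have norm at most $\Lambda=2kLe^{k^\beta}$.

Substitute sample moments and truncate to $[-T,T]$, reporting zero if a matrix is singular. Except with probability $O(\Lambda/\sqrt n)$, all sampling errors are below $1/(2\Lambda)$, and then the inverses have norm at most $2\Lambda$. Telescoping the products bounds the expected error by $Ck^{-\alpha}+C\Lambda^{T+1}n^{-1/2}$. For $k=\lfloor c(\log n)^{1/\beta}\rfloor$ this is $O(k^{-\alpha})$.

Use the estimator with the larger $k$. If both values of $k$ are zero, then $k_*$ is bounded and the zero estimator suffices.

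#### A.3.2 Lower bound

It is enough to construct the first step. At later steps, let states and actions be independent and uniform, with $Z_t=W_t=U_t\in[0,1]$ and zero rewards. Name an action 1 such that $\pi_1(1\mid s_1)\ge1/|\mathcal A|$. Below, "action 0" means a uniform choice among the other actions, all with zero reward.

**Step 1: parameters.** For an integer $m\ge1$, set
$$I=\{24m+1,\dots,26m\},\quad\eta=e^{-(24m)^\beta/2},\quad\delta=(26m)^{-\alpha},\quad c=1/512.$$
Identify a vector in $\mathbb R^I$ with the corresponding combination of $\varphi_I=(\varphi_j)_{j\in I}$. Rudin (1959) shows that for every $d$ there are signs $\varepsilon_j$ with $\sup_x|\sum_{j=1}^d\varepsilon_je^{ijx}|\le5\sqrt d$. Hence there is a unit vector $g\in\mathbb R^I$, with entries $\pm(2m)^{-1/2}$, such that $\sup_w|g(w)|\le8$.

Take the priors $\mu_\pm$ of Lemma B.3, with coordinates indexed by $I$. For a support point $\xi=(x,y)$, define
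$$q_j=\delta g_jy_j/x_j,\qquad\Sigma=\eta\operatorname{diag}(x),\qquad K=c\,gg^\top+\frac1{160m}\Big(\mathrm{Id}-\frac{qg^\top}{g^\top q}\Big).$$
Then $\|q\|\le\delta$ and $g^\top q=\pm\delta/4$. Direct multiplication gives
$$Kq=\pm\frac{c\delta}4g,\qquad g^\top K=cg^\top,\qquad K^{-1}=\frac{qg^\top}{c\,g^\top q}+160m(\mathrm{Id}-gg^\top).\tag{6}$$

**Step 2: the models.** Let $U\in[0,1]$ have density $\nu=1+g/32$. Action 1 gives a reward in $\{-1,1\}$ with mean $r(u)=\pm c\delta g(u)/4$. The POMDP depends only on the sign, and its value is $\pm\pi_1(1\mid s_1)c\delta/128$.

Take $\Pr(A=1\mid U=u)=1/(2\nu(u))$. Each action then has probability $1/2$. The density of $U$ is $1$ given action 1 and $1+g/16$ given action 0. With $\lambda_1=1$ and $\lambda_j=e^{-j^\beta/2}/16$ for $j\ge2$, put
$$p_W(w\mid u)=\sum_{j\notin I}\lambda_j\varphi_j(u)\varphi_j(w)+\varphi_I(u)^\top K\varphi_I(w),$$
$$p_Z(z\mid u)=\sum_{j\notin I}\lambda_j\varphi_j(z)\varphi_j(u)+\varphi_I(z)^\top\Sigma K^{-1}\varphi_I(u).$$
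We have $\sum_{j\ge2}2\lambda_j\le1/8$ and $\|\varphi_I(w)\|^2\le4m$. Each of the two terms of $K$ contributes at most $1/8$ to $|p_W-1|$. The last term of $p_Z$ is at most $4m\eta(2048+160m)\le1/8$ in absolute value. Thus $|p_W-1|\le3/8$ and $|p_Z-1|\le1/4$.

Given the action, let $(U,Z)$ have density $p_Z(z\mid u)+1\{A=0\}g(u)/16$. Given $(U,Z,A)$, let $W$ have density $p_W$. Under action 1, let $(W,R)$ have density $p_W(w\mid u)+Rr(u)$ relative to the uniform law. These are positive densities, and Assumption 1 holds.

**Step 3: Assumption 2.** Let $\sigma_j=\lambda_j^2$ for $j\notin I$ and $\sigma_j=\eta x_j$ for $j\in I$. By (6), the observed densities given actions 1 and 0 are
$$\sum_j\sigma_j\varphi_j(z)\varphi_j(w)+R\,\eta\delta\sum_{j\in I}g_jy_j\varphi_j(z)\quad\text{and}\quad\sum_j\sigma_j\varphi_j(z)\varphi_j(w)+\frac c{16}g(w).\tag{7}$$
Since $x_j\ge e^{-7m}$, every $\sigma_j$ is at least $e^{-j^\beta}/256$.

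Given the action, the unscaled moment matrix in dimension $k$ is $\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. For action 0 it is multiplied on the right by $\mathrm{Id}+(c/16)e_1(\Pi_kg)^\top$, whose inverse has norm at most 2. This proves condition 1. The diagonal factor cancels in $\mathcal Q_1$ applied to a function of $W_1$, so that operator has norm at most 4. A function of $(W_2,S_2)$ is mapped to its mean. This proves condition 3. Finally, (6) shows that $q$ is a bridge for action 1, and $\|q-\Pi_kq\|\le\delta1\{k<26m\}\le k^{-\alpha}$. All other bridges are zero.

**Step 4: the distance between the mixtures.** By (7), one trajectory has law $P_0+\eta\Lambda(\xi)$. Here $P_0$ is a fixed probability measure, $\Lambda$ is linear and the same for both signs, and $\|\Lambda(\xi)\|_1\le6m$. Expand the $n$-fold product and average over $\mu_\pm$. All terms of degree at most $m$ agree. The two batch laws therefore differ in $L^1$ by at most
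$$2\sum_{j>m}\binom nj(6m\eta)^j.\tag{8}$$

Choose
$$m=\min\big\{n,\ \lceil1+(\log n)^{1/\beta}+(\log B)^{1/(\beta+1)}\rceil\big\}\le2k_*.$$
If $m=n$, then (8) is zero. Otherwise $n\le e^{m^\beta}$ and $B\le e^{m^{\beta+1}}$. Since $\eta\le e^{-12m^\beta}$, we have $6mn\eta\le e^{-6m^\beta}$, so (8) is at most $2e^{-6m^{\beta+1}}$.

With independently drawn mechanisms, the laws of all $B$ batches are within total variation distance $e^{-5}$. Their policy values differ by a constant multiple of $\delta\gtrsim k_*^{-\alpha}$. Le Cam's two-point inequality, applied to these mixtures, completes the proof. ∎

### A.4 Proof of Theorem 6.2

**Blocks.** Divide time into $B=\lfloor(T-1)/(h+1)\rfloor$ blocks of length $h+1$. Bounded $T$ is absorbed into $C$. Run Algorithm 1 on the last $h$ steps of each block. Let $\mathcal F_b$ contain all variables, hidden or observed, up to and including the first states $(S^i,U^i)$ of block $b$.

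Given $\mathcal F_b$, the trajectories are independent. At every later step, each occupies any given $(s,u)$ with probability at least $\eta$. Conditioning on the states of a group, as in A.1, gives
$$\mathbb E[\widehat D_G\mid\mathcal F_b]=\det K_t(s)\det J_t(s,a)\,\Pr(\text{all }S_t^i=s,\text{ all }U_t^i\text{ distinct}\mid\mathcal F_b).$$
The probability is at least $k!\eta^k$. Each active triple has two groups, so $\mathbb E[D_b\mid\mathcal F_b]$ is bounded below by a positive constant.

**Part 1.** Put $p=k|\mathcal S|$ and $h=2p-1$. Algorithm 1 needs at most $2p|\mathcal A|(2p-1)+1\le4|\mathcal A|p^2$ trajectories. Let $P$, $r$ and $\mu$ be the transition matrix, mean reward vector and stationary law of $(S_t,U_t)$ under $\pi$.

For $j=0,\dots,2p-2$, run the algorithm with $c_t=1\{t=j+1\}$, always with the same groups. The weights $w_b$ do not depend on $j$. By Propositions 5.1(2) and 5.2, there is a single random probability vector $\lambda$ such that the estimates satisfy
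$$\mathbb E\Delta\le CT^{-1/2},\qquad\Delta=\max_j|\hat\theta_j-\lambda P^jr|.$$

Choose $(\lambda',P',r')$ to minimize $\max_j|\hat\theta_j-\lambda'P'^jr'|$ over $p$-state chains with transition probabilities at least $\eta$ and rewards in $[-1,1]$. Then $|\lambda P^jr-\lambda'P'^jr'|\le2\Delta$ for these $j$. Report $\widehat{\mathcal V}=T\mu'r'$, where $\mu'$ is stationary for $P'$.

The polynomial
$$\chi(x)=\frac{\det(xI-P)\det(xI-P')}{(x-1)^2}=\sum_{j=0}^{2p-2}\chi_jx^j$$
has all its roots in $\{|x|\le1-p\eta\}$. Thus $\sum_j|\chi_j|\le2^{2p-2}$ and $|\chi(1)|\ge(p\eta)^{2p-2}$. By Cayley–Hamilton, $(P-I)\chi(P)=0$, so $\chi(P)=\chi(1)\mathbf 1\mu$. The same holds for $P'$. Therefore
$$|\mu r-\mu'r'|=\frac{\big|\sum_j\chi_j(\lambda P^jr-\lambda'P'^jr')\big|}{|\chi(1)|}\le C\Delta.$$
Geometric mixing gives $|\mathcal V(\pi)-T\mu r|\le2/(p\eta)$, which proves part 1.

**Part 2.** The target has the same value in the MDP on $\mathcal S$ whose rewards $\bar r$ and transitions $\bar P$ are obtained by averaging over $\mu(\cdot\mid s)$. For each $(s,a)$, take $h=1$ with that single active pair, and multiply $D_b$ by $1\{S^0=s\}$. This uses $2k+1$ trajectories, the same ones for all pairs.

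Given $\mathcal F_b$ and $S^0=s$, the hidden state of trajectory $0$ has law $\mu(\cdot\mid s)$. Apply (2) to $Y=R_t$ and to $Y=1\{S_{t+1}=s'\}$. Proposition 5.2 then estimates $\bar r(s,a)$ and $\bar P(s'\mid s,a)$ with expected error $O(T^{-1/2})$.

Project the estimated transition rows onto the simplex and evaluate $\pi$ in the fitted MDP. If $\bar V_t$ denotes the true value functions, telescoping gives
$$\widehat{\mathcal V}-\mathcal V(\pi)=\sum_t\widehat{\mathbb E}^\pi\big[\{\hat r-\bar r+(\widehat P-\bar P)\bar V_{t+1}\}(S_t,A_t)\big].$$
By mixing, each $\bar V_t$ has oscillation at most $2/\eta$. This proves part 2.

**Part 3.** Use the one-step construction of A.2 at every time, with $U_t$ i.i.d. from $\nu_\pm$ and mechanisms drawn independently from $\mu_\pm$. Each time step is then a batch of size $n\le2k$. The data have the same law under both signs, while the values are $\pm\gamma T$. Assumption 3 holds because $\nu_\pm>0$ and the finitely many moment matrices are invertible. ∎

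## Appendix B: Auxiliary Lemmas

**Lemma B.1.** Let $\mathcal X_+$ and $\mathcal X_-$ be nonempty subsets of a finite-dimensional affine space. Suppose that every polynomial of degree at most $d$ that is nonnegative on $\mathcal X_+$ and nonpositive on $\mathcal X_-$ vanishes on both. Then the two sets carry finitely supported probability measures with equal moments up to degree $d$.

*Proof.* Map each point to its vector of monomials of degree at most $d$. Two nonempty convex sets in Euclidean space with disjoint relative interiors are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). The hypothesis rules out such a hyperplane for the convex hulls of the two images. Hence the hulls intersect. ∎

For the next lemma, let $\Xi$ be the affine space of arrays
$$\xi=(m,M_1,\dots,M_T,\widetilde M_1,\dots,\widetilde M_{T-1},y).$$
Here $m$ is a row vector and $y$ a column vector of length $k$, the matrices are $k\times k$, and $me_1=1$, $(M_t)_{11}=1$ and $\widetilde M_te_1=M_te_1$. Consider the equations
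$$M_Tv_T=y,\qquad M_tv_t=\widetilde M_tv_{t+1}\quad(t<T),\qquad mv_1=\theta.\tag{9}$$
Call $v=(v_1,\dots,v_T)$ *admissible* if no $v_t$ is a multiple of $e_1$. Given $\delta>0$, let $\mathcal X_\theta$ consist of the arrays for which all $M_t$ and $\widetilde M_t$ are invertible, and (9) has an admissible solution with $|e_1^\top M_tv_t|<\delta$ for every $t$.

**Lemma B.2.** For $k\ge2$ and $\gamma,\delta>0$, the sets $\mathcal X_\gamma$ and $\mathcal X_{-\gamma}$ carry finitely supported probability measures with equal moments up to degree $2kT$.

*Proof.* Let $\Phi$ have degree at most $2kT$, with $\Phi\ge0$ on $\mathcal X_\gamma$ and $\Phi\le0$ on $\mathcal X_{-\gamma}$. For admissible $v$ and $\theta=\pm\gamma$, let $\mathcal L_\theta(v)\subset\Xi$ be the affine subspace defined by (9). Every point of $\mathcal X_\theta$ lies in such a subspace. By Lemma B.1, it suffices to show that $\Phi$ vanishes on all of them.

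**Step 1: coordinates.** Choose invertible $O_t$ with $O_te_1=e_1$ and $O_te_2=v_t$. The map
$$(m,M_t,\widetilde M_t,y)\mapsto(mO_1,M_tO_t,\widetilde M_tO_{t+1},y)$$
is an affine bijection of $\Xi$ that preserves both sets $\mathcal X_{\pm\gamma}$. We may therefore assume that every $v_t=e_2$.

The free coordinates on $\mathcal L_\theta(v)$ are then the entries of each $M_t$ other than $(M_t)_{11}$, together with columns $3,\dots,k$ of $m$ and of each $\widetilde M_t$. None of the determinants vanishes identically, as taking all matrices equal to $I$ shows. Hence $\mathcal X_\theta\cap\mathcal L_\theta(v)$ is dense in the nonempty, relatively open set
$$\mathcal O_\theta(v)=\{\xi\in\mathcal L_\theta(v):|e_1^\top M_tv_t|<\delta\text{ for all }t\}.$$
Thus $\theta\Phi\ge0$ on $\mathcal O_\theta(v)$. This conclusion holds for every admissible $v$.

**Step 2: singular arrays are compatible with both values.** Fix $t$. Let $\xi^\circ\in\mathcal O_\theta(v)$ have $m=e_1^\top+\theta e_2^\top$, matrices with index $t$ equal to $I-e_2e_2^\top$, all other matrices equal to $I$, and $y=M_Te_2$.

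Let $\xi\in\mathcal L_\theta(v)$ be close to $\xi^\circ$, with $\det M_t=0$. Then $M_t$ has a null vector $z_t$ close to $e_2$. Put $z_j=M_j^{-1}\widetilde M_jz_{j+1}$ for $j<t$, put $z_j=0$ for $j>t$, and define
$$v'_j=e_2-\frac{2\theta}{mz_1}z_j.$$
These vectors solve (9) with $-\theta$ in place of $\theta$. Each is close to $\pm e_2$, and each $e_1^\top M_jv_j'$ is close to zero. Hence $\xi\in\mathcal O_\theta(v)\cap\mathcal O_{-\theta}(v')$, and so $\Phi(\xi)=0$.

**Step 3: divisibility.** On $\mathcal L_\theta(v)$, the polynomial $\Delta_t=\det M_t$ has degree $k$. It is irreducible, being a dehomogenization of the generic determinant. It is affine in $(M_t)_{22}$, with a coefficient $a$ that is nonzero at $\xi^\circ$.

Division in this variable gives $a^l\Phi=\Delta_t\Psi+\Upsilon$ for some $l$, where $\Upsilon$ does not involve $(M_t)_{22}$. Near $\xi^\circ$, the set $\{\Delta_t=0\}$ is a graph over an open set of the other coordinates. Step 2 therefore forces $\Upsilon=0$. Since $\Delta_t$ is irreducible and does not divide $a$, it divides $\Phi$.

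Across this graph $\Delta_t$ changes sign and $\Phi$ does not. So $\Phi/\Delta_t$ also vanishes on the graph, and the same argument shows that $\Delta_t^2$ divides $\Phi$.

**Step 4: conclusion.** The $\Delta_t$ are pairwise coprime, and $\prod_t\Delta_t^2$ has degree $2kT$. Hence $\Phi=c_\theta\prod_t\Delta_t^2$ on $\mathcal L_\theta(v)$, with constants $c_\gamma\ge0\ge c_{-\gamma}$. The two subspaces differ by a translation in the second entry of $m$. A translation changes neither $\prod_t\Delta_t^2$ nor the part of $\Phi$ of degree $2kT$. Therefore $c_\gamma=c_{-\gamma}=0$. ∎

**Lemma B.3.** For $m\ge1$, the two sets
$$\mathcal Y_\pm=\Big\{(x,y)\in\mathbb R^{2m}\times\mathbb R^{2m}:\ e^{-7m}\le x_j\le1,\ |y_j|\le x_j,\ \frac1{2m}\sum_j\frac{y_j}{x_j}=\pm\frac14\Big\}$$
carry finitely supported probability measures with equal moments up to degree $m$.

*Proof.* Let $\Phi$ have degree at most $m$, with $\Phi\ge0$ on $\mathcal Y_+$ and $\Phi\le0$ on $\mathcal Y_-$. Write $\|\Phi\|_1$ for the sum of the absolute values of its coefficients, and put $\epsilon=e^{-7m}$. For a set $E$ of $m$ indices, let $\Phi_E$ be obtained by setting $x_j=y_j=0$ for $j\notin E$.

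Take $(x_j,y_j)\in[1/2,1]\times[-1/4,1/4]$ for $j\in E$. This point extends to a member of $\mathcal Y_\pm$, for either sign, by setting
$$x_j=\epsilon,\qquad y_j=\epsilon\Big(\pm\frac12-\frac1m\sum_{i\in E}\frac{y_i}{x_i}\Big)\qquad(j\notin E).$$
Every monomial involving an added coordinate has absolute value at most $\epsilon$. The two sign conditions therefore give $|\Phi_E|\le\epsilon\|\Phi\|_1$ on the box.

Expand $\Phi_E$ in products of Chebyshev polynomials in $4x_j-3$ and $4y_j$. There are at most $\binom{3m}m\le8^m$ products. By orthogonality, each has coefficient at most $2^m\epsilon\|\Phi\|_1$ in absolute value. By the three-term recurrence, each product has coefficient norm at most $15^m$. Hence $\|\Phi_E\|_1\le240^m\epsilon\|\Phi\|_1$.

Every monomial of $\Phi$ involves at most $m$ indices, so it appears in some $\Phi_E$. There are at most $4^m$ sets $E$. Thus $\|\Phi\|_1\le(960/e^7)^m\|\Phi\|_1$. Since $960<e^7$, this forces $\Phi=0$, and Lemma B.1 applies. ∎
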